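\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\mx}{mx}
\DeclareMathOperator{\Ht}{Ht}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Nm}{Nm}
\newcommand{\QED}{{\em Q.E.D.}}

\begin{document}
\title{Lower bounds on the number of additions in nested Discrete Fourier Transform algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A DFT algorithm is called nested if, as in Winograd's algorithms, its multiplications form a single layer between two networks of additions. The multipliers may be arbitrary complex numbers, while rational scalings inside the networks are counted as additions according to their bit length. It is proved that for a prime power $N$ every nested $N$-point algorithm with $M$ multiplications and $A$ additions satisfies $M\cdot A=\Omega(N^2\log N)$. Thus $O(N)$ nested multiplications force $\Omega(N\log N)$ additions, although unrestricted algorithms are now known to need only $o(N\log N)$ operations. The same trade-off holds for bilinear circular convolution algorithms of any length, even if one operand is preprocessed for free. For a DFT of arbitrary size the bound is $N^2(\log\lambda(N))^{1-o(1)}$, where $\lambda$ is the Carmichael function. Close to the minimum number of multiplications the cost is much higher. For $N=2^k$, a nested algorithm that exceeds the minimum by $s\le c_0N$, with $c_0$ a small constant, needs $\Omega(\frac{N^2}{s+1}\log\frac{N}{s+1})$ additions. At the minimum itself the resulting bound, of order $N^2\log N$, is tight. The proofs use no unproved hypotheses. Algorithms with several layers of unrestricted multiplications are not covered.
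\end{abstract}

\section{Introduction}
\label{intro}

The FFT of Cooley and Tukey \cite{ct} computes the $N$-point Discrete Fourier Transform (DFT) with $O(N\log N)$ additions and $O(N\log N)$ multiplications. Winograd showed that $O(N)$ multiplications suffice \cite{win78}, \cite{win79}. For $N=2^k$ the exact minimum is \cite{hb}
\begin{equation}
\label{mu}
\mu(N)=2N-k^2-k-2 .
\end{equation}
The known algorithms that reach it use an enormous number of additions. Since then it has been a rule of thumb that multiplications can be saved only at the expense of additions. Stasi\'nski \cite{stas} asked how far the saving can go while the algorithm stays fast. He combined nested Rader convolutions \cite{rader} with polynomial transforms \cite{nuss}. For special sizes, and under an assumption on the density of certain primes, he obtained $O(N\log\log N)$ multiplications together with $O(N\log N)$ additions.

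The present paper approaches the question from below. Morgenstern's determinant argument \cite{morg} gives $\Omega(N\log N)$ operations when all constants are bounded. Chazelle \cite{chaz}, and B\"urgisser and Lotz \cite{bl}, extended it to circuits with a limited number of unbounded multipliers, at most $(1-\epsilon)N$. The latter paper also treats convolution. These results do not apply to Winograd's algorithms, which contain about $2N$ multipliers of unrestricted size.

Some restriction on the algorithm is unavoidable, since it was shown in 2026 that unrestricted circuits compute the DFT in $O(N\log^{1-\delta}N)$ operations for some $\delta>0$ \cite{oai}, \cite{yl}. The restriction adopted here is structural: no multiplication uses the result of another one. Such algorithms are called {\em nested}, section \ref{nesting}. They include the Winograd Fourier transform algorithm. They also include the structure of \cite{stas} whenever its blocks are computed by bilinear polynomial product algorithms with rational coefficients.

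Let $M$ and $A$ be the numbers of multiplications and additions of a nested algorithm, rational scalings being included in $A$ by their bit length. It is shown that for prime powers $N$
\begin{equation}
\label{main1}
M\cdot A=\Omega(N^2\log N),
\end{equation}
whatever the multipliers are. Theorem 1 gives this trade-off for convolutions, and Theorem 2 gives a version for every DFT size. Next, for $N=2^k$, $M=\mu(N)+s$ and $s\le c_0N$,
\begin{equation}
\label{main2}
A=\Omega\left(\frac{N^2}{s+1}\log\frac{N}{s+1}\right),
\end{equation}
which is tight for $s=0$, Theorem 3. The earlier work closest to (\ref{main2}) is Winograd's classification of minimal polynomial product algorithms \cite{win77}, which concerns the case $s=0$.

Since $M\le 2A+N$, bound (\ref{main1}) implies $A=\Omega(N\sqrt{\log N})$. Ailon \cite{ailon} reports a recent lower bound of this order, due to OpenAI, for a Fourier transform problem. That work was not consulted here and may contain this consequence, so no priority is claimed for it. The interest of (\ref{main1}) lies in smaller $M$. For $M=O(N)$ it gives $A=\Omega(N\log N)$, which by \cite{oai} cannot follow from a bound on the size of unrestricted circuits.

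The proof of (\ref{main1}) starts from the fact that the two networks of a nested DFT algorithm compute a whole space of convolutions, section \ref{rader}. Rounding the multipliers then produces many matrices that are arithmetically small and almost circulant, section \ref{round}. Each of them is close in rank to a small element of a product of cyclotomic fields, and such elements are too few, section \ref{arith}. Bound (\ref{main2}) comes from a different source: the minors of the input network are forced to contain high powers of many primes. Longer proofs are collected in appendix \ref{proofs}, and the algorithm matching (\ref{main2}) for $s=0$ is given in appendix \ref{alg}.

\section{Nesting}
\label{nesting}

Logarithms are to base 2. A {\em rational program} is a sequence of steps of two kinds:
\begin{itemize}
\item forming $u+v$ or $u-v$ from inputs or earlier results, at cost 1;
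\item forming $u/d$ for an integer $d\ge2$, at cost $\lceil\log d\rceil$.
\end{itemize}
Copies, sign changes and the constant zero are free. Multiplication by an integer $c\ge2$ costs at most $2\log c$, by doubling and adding. For brevity the total cost is called the number of additions.

Let $\zeta=\exp(2\pi\I/N)$ and $F_N=(\zeta^{uv})_{u,v\in\Z/N}$. A {\em nested algorithm} with $M$ multiplications and $A$ additions is an identity
\begin{equation}
\label{EHD}
F_N=Z+E\cdot\diag(h_1,\ldots,h_M)\cdot D ,
\end{equation}
where the $h_j$ are arbitrary complex numbers, and the matrices $D\in\Q^{M\times N}$, $E\in\Q^{N\times M}$ are computed by rational programs of total cost $A$. The matrix $Z$ has entries in $\Q(\I)$. It collects the paths with trivial multipliers, and nothing is charged for it.

Any computation of the DFT by the above steps and by $M$ multiplications, no two of them on a common path, has the form (\ref{EHD}). The steps that do not depend on a product give $D$, and the remaining ones give $E$. Products belonging to zero columns of $E$ can be deleted. Every other product is an operand or an output, so it may be assumed that
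\begin{equation}
\label{MA}
M\le 2A+N .
\end{equation}

For a rational matrix $P$ let $\mx(P)$ be the greatest modulus of a minor, and $\den(P)$ the least common denominator of all minors. The empty minor, equal to 1, is included. The {\em height} of $P$ is $\Ht(P)=\den(P)\mx(P)$. It does not grow on passing to a submatrix. The following is Morgenstern's argument \cite{morg} with denominators added.
\begin{quote}
{\bf Lemma 1:} If $P$ is computed by a rational program of cost $A$, then $\Ht(P)\le2^A$.
\end{quote}
{\em Proof:} Consider the matrix whose rows are all the linear forms obtained so far, starting with the identity. Appending a row $u\pm v$ at most doubles $\mx$ and keeps $\den$. Appending $u/d$ keeps $\mx$ and multiplies $\den$ by at most $d$. Up to sign, every nonzero minor of $P$ is a minor of the final matrix. \QED

By the Cauchy--Binet formula, for $e\in\Q^M$ and $z\in\Z^M$,
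\begin{equation}
\label{CB}
\begin{array}{c}
|\mbox{any $r\times r$ minor of }E\diag(e)D|\le 2^M\mx(E)\mx(D)\,\|e\|_\infty^{\,r},\\[4pt]
\den(E\diag(z)D)\ \mbox{ divides }\ \den(E)\den(D).
\end{array}
\end{equation}

\section{Rader convolutions inside a nested algorithm}
\label{rader}

\subsection{Arbitrary sizes}

For a finite abelian group $G$ and $a\in\Q[G]$, let $L_a$ be the matrix of multiplication by $a$ in the basis $G$. For cyclic $G$ it is a circulant. Group elements are identified with their permutation matrices, and $\varphi$ is Euler's function.
\begin{quote}
{\bf Lemma 2:} Let (\ref{EHD}) hold, and let $G=(\Z/N)^*$. There are an ideal $J\subset\Q[G]$ of dimension at least $\varphi(N)^2/N-2$, and matrices $E',D'$ of total cost at most $A$, such that every $L_a$ with $a\in J$ equals $E'\diag(\alpha)D'$ for some $\alpha\in\Q^M$.
\end{quote}
{\em Proof:} Keep the rows $u\in G$ and the columns $v^{-1}$, $v\in G$. Apply entrywise to (\ref{EHD}) a $\Q$-linear map $\psi:\C\to\Q$ that vanishes on $\Q(\I)$. The result is $L_a=E'\diag(\psi(h_j))D'$ with $a=\sum_u\psi(\zeta^u)u$. Let $J$ be the space of all such $a$. It is an ideal, because the automorphisms of $\Q(\zeta,\I)$ preserve $\Q(\I)$ and realize all maps $\zeta\mapsto\zeta^g$.

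The dimension of $J$ is that of the span of the primitive $N$-th roots of unity modulo $\Q(\I)$. The dimension of the span itself is multiplicative in $N$. It is $p-1$ for a prime $p$. For $p^e$ with $e\ge2$ it is at least $\varphi(p^e)-\varphi(p^{e-1})=\varphi(p^e)^2/p^e$. \QED

\subsection{Powers of two}

For $N=2^k$ the Rader--Winograd decomposition consists of polynomial products of size $2^{m-3}$, each occurring $2(k-m+1)$ times, $3\le m\le k$, see appendix \ref{alg}. Accordingly,
\begin{equation}
\label{musum}
\mu(N)=\sum_{m=3}^{k}2(k-m+1)(2\cdot2^{m-3}-1).
\end{equation}
A nested algorithm need not process these blocks separately. Nevertheless, one of the greatest blocks can be isolated, with every other block taking away its full share of multiplications.
\begin{quote}
{\bf Lemma 3:} Let $N=2^k\ge32$, $n=N/8$ and $K=\Q[g]/(g^n+1)$. If (\ref{EHD}) holds with $M\le\mu(N)+s$, then there is an identity
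\begin{equation}
\label{field}
au=\sum_{j=1}^{t}\alpha_j(a)\,D'_j(u)\,\gamma_j\qquad(a,u\in K)
\end{equation}
with $t\le2n-1+s$, rational linear forms $\alpha_j,D'_j$, and $\gamma_j\in K$. The matrix $D'$ of the forms $D'_j$ in the basis $1,g,\ldots,g^{n-1}$ satisfies $\Ht(D')\le2^{A+2N}$.
\end{quote}
The proof is in appendix \ref{proofs}. Since (\ref{field}) requires $t\ge2n-1$ \cite{win77}, the lemma also confirms that $M\ge\mu(N)$ in the model (\ref{EHD}).

\section{Rounding of multipliers}
\label{round}

In this section $G$ is an abelian group of order $n$, $J\subset\Q[G]$ is an ideal of dimension $\nu\ge1$, and $E,D$ have total cost $A$. It is assumed that
\begin{equation}
\label{conv}
\mbox{for each $a\in J$ there is $\alpha(a)\in\Q^M$ with }L_a=E\diag(\alpha(a))D .
\end{equation}
In particular $M\ge\nu$. Nothing is assumed about the size of $\alpha(a)$. Put $w=A+M+n$, and fix a prime $q$.

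Give $\mathbb{R}^n\oplus\mathbb{R}^n$ the norm $\|(x,y)\|^2=|x|^2+|y|^2/q^2$. For a subspace $W\subset\Q^n\oplus\Q^n$ let $v(W)$ be the logarithm of the covolume of the lattice $W\cap\Z^{2n}$. Thus $2^{v(W)}$ is the length of the primitive integer Pl\"ucker vector of $W$, where a coordinate with $r$ indices in the second summand is divided by $q^r$. The graph $\{(x,Px)\}$ of a matrix $P$ is denoted by $\Gamma(P)$.

\subsection{Almost circulant matrices}

\begin{quote}
{\bf Lemma 4:} Let $m$ be a positive integer. There is a set $\mathcal{S}\subset\Z[G]$ of at least $q^\nu2^{-mM}$ elements, pairwise incongruent modulo $q$, and there are vectors $z_a\in\Z^M$, such that the matrices
\[
P_a=L_a-qE\diag(z_a)D\qquad(a\in\mathcal{S})
\]
satisfy $v(\Gamma(P_a))\le w$, and $\rank(P_a-gP_ag^{-1})\le2w/m$ for all $g\in G$.
\end{quote}
{\em Proof:} The lattice $J\cap\Z[G]$ contains $q^\nu$ elements that are pairwise incongruent modulo $q$. Divide $(\mathbb{R}/\Z)^M$ into $2^{mM}$ cubes of side $2^{-m}$. For at least $q^\nu2^{-mM}$ of these elements the points $\alpha(a)/q$ fall into one cube. Subtracting one such element from all of them gives $\mathcal{S}$. For $a\in\mathcal{S}$ the multipliers can then be taken as $qz_a+e_a$, with $z_a$ integer and $\|e_a\|_\infty\le q2^{-m}$. Hence also
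\[
P_a=E\diag(e_a)D .
\]

As $L_a$ is an integer matrix, the minors of $P_a$ are integer combinations of those of $E\diag(z_a)D$. By (\ref{CB}), $\den(P_a)$ divides $\den(E)\den(D)$, and the $r\times r$ minors of $P_a$ have modulus at most $2^M\mx(E)\mx(D)q^r$. Up to signs and the factor $\den(P_a)$, the minors are the Pl\"ucker coordinates of the graph, and there are at most $4^n$ of them. Lemma 1 gives $v(\Gamma(P_a))\le A+M+n$.

Put $E_g=(E,\,-gE)$ and $D_g=\binom{D}{Dg^{-1}}$, of total cost at most $2A+n$. Since $L_a$ commutes with $g$,
\[
P_a-gP_ag^{-1}=E_g\diag(e_a,e_a)D_g=-qE_g\diag(z_a,z_a)D_g .
\]
Suppose that this matrix has a nonzero $r\times r$ minor. The middle expression bounds its modulus from above, and the right one from below:
\[
\frac{q^r}{\den(E_g)\den(D_g)}\le2^{2M}\mx(E_g)\mx(D_g)\,q^r2^{-mr}.
\]
Therefore $mr\le2A+n+2M\le2w$. \QED

\subsection{Passing to exact convolutions}

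Write $\Q[G]=\bigoplus_iK_i$, where the $K_i$ are cyclotomic fields. For $b$ in a number field with ring of integers $\mathcal{O}$, let $\mathfrak{d}_b=\{x\in\mathcal{O}:xb\in\mathcal{O}\}$. Define the {\em excess} of $b$ by
\begin{equation}
\label{exc}
\exc(b)=\log\Nm\mathfrak{d}_b+\sum_\sigma\log\max(1,|\sigma b|/q),
\end{equation}
where $\sigma$ runs over all complex embeddings. This variant of the Weil height measures how far $b$ is from being an algebraic integer with conjugates bounded by $q$.
\begin{quote}
{\bf Lemma 5:} Let $P$ be a rational $n\times n$ matrix with $v(\Gamma(P))\le w$ and $\rank(P-gPg^{-1})\le\rho$ for all $g\in G$. Put $\kappa=w/\log q+4\rho$. Then there is $b=(b_i)\in\Q[G]$ with
\[
\rank(P-L_b)\le2\kappa,\qquad\sum_i\exc(b_i)\le\kappa\log q+n .
\]
\end{quote}
That almost invariant subspaces and operators are close to invariant ones is known from the work of Wagner \cite{wagner} and of Kazhdan and Polishchuk \cite{kp}, who also pass from operators to their graphs. Polishchuk and Ryan \cite{pr} give a linear bound for finite orbits. Lemma 5 adds control of the arithmetic size. It uses the submodularity of $v$, familiar from the theory of stable lattices \cite{gray}.

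The last ingredient says that elements of small excess are scarce.
\begin{quote}
{\bf Lemma 6:} There is $l_0$ such that, if $K$ is the field of $l$-th roots of unity, $l\ge l_0$ and $q\le l^{1/4}$, then
\[
\sum_{b\in K}2^{-3\exc(b)}\le2^{7\varphi(l)} .
\]
\end{quote}
Note that the right side does not depend on $q$. Both lemmas are proved in appendix \ref{proofs}.

\section{Arithmetical complexity}
\label{arith}

\subsection{Convolutions}

\begin{quote}
{\bf Theorem 1:} There is an absolute constant $\lambda_0$ with the following property. If $G$ has order $n$ and exponent $\lambda\ge\lambda_0$, and (\ref{conv}) holds for an ideal of dimension $\nu$, then
\[
M(A+M+n)\ge\frac{\nu^2\log\lambda}{4000}.
\]
\end{quote}
{\em Proof:} The number $n$ has at most $\log\lambda$ prime divisors. For large $\lambda$ there is therefore a prime $q\nmid n$ with $\frac12\lambda^{1/12}\le q\le\lambda^{1/12}$, and $\log q\ge\frac1{13}\log\lambda$. Take $m=\lceil128w/\nu\rceil$, so that $m\le129w/\nu$. Lemmas 4 and 5 attach to each $a\in\mathcal{S}$ an element $b(a)\in\Q[G]$, with
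\[
\kappa=w/\log q+8w/m .
\]

Call $K_i$ {\em large} if its characters have order at least $\lambda^{1/3}$. The character group maps onto $\Z/\lambda$, which has at most $\lambda^{2/3}$ elements of order below $\lambda^{1/3}$. So the remaining fields have total dimension at most $n\lambda^{-1/3}$. Lemma 6 applies to every large field. Multiplying its inequalities shows that the tuple of large components of $b(a)$ takes at most
\begin{equation}
\label{values}
2^{3(\kappa\log q+n)+7n}
\end{equation}
different values.

Suppose that $a$ and $a'$ give the same tuple. Then
\[
P_a-P_{a'}=L_{a-a'}-qY,\qquad Y=E\diag(z_a-z_{a'})D,
\]
has rank at most $4\kappa+n\lambda^{-1/3}$. By (\ref{CB}), $\den(Y)\le2^A$. The Smith form of $Y$ over the localization $\Z_{(q)}$ thus has at most $A/\log q\le\kappa$ non-integral entries. Hence $Y$ is a $q$-integral matrix plus a matrix of rank at most $\kappa$. Reduction modulo $q$ shows that $L_{a-a'}$ has rank at most $\kappa'=5\kappa+n\lambda^{-1/3}$ over $\F_q$.

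The algebra $\F_q[G]$ is a product of at most $n$ fields, so at most $2^nq^{\kappa'}$ of its elements have rank not exceeding $\kappa'$. This bounds the number of $a\in\mathcal{S}$ that share a tuple. Together with (\ref{values}) and $|\mathcal{S}|\ge q^\nu2^{-mM}$ it gives
\begin{align*}
\nu\log q&\le mM+8\kappa\log q+12n\\
&\le mM+20w+\frac{64w}{m}\log q\ \le\ \frac{149\,wM}{\nu}+\frac{\nu}{2}\log q ,
\end{align*}
where $M\ge\nu$ was used. Thus $wM\ge\nu^2\log q/298$. \QED

Take $G=\Z/n$ and $J=\Q[G]$. Then (\ref{conv}) is the usual form of a bilinear circular convolution algorithm, in which the multipliers are precomputed from the filter at no charge. Complex multipliers give nothing more, as (\ref{conv}) is a rational linear system in $\alpha(a)$. With $M\le2A+n$ the theorem shows first that $A\ge n$ for large $n$, and then that $M\cdot A=\Omega(n^2\log n)$. The same holds for the product of two polynomials with $n$ coefficients, which yields the circular convolution after $n-1$ further additions.

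\subsection{DFT: the general trade-off}

Let $\lambda(N)$ be the exponent of $(\Z/N)^*$, the Carmichael function. It tends to infinity with $N$, because $\varphi(p^e)$ divides $2\lambda(N)$ whenever $p^e$ divides $N$. For every fixed $\eta>0$ and $N\ge3$, see appendix \ref{proofs},
\begin{equation}
\label{phi}
N/\varphi(N)=O((\log\lambda(N))^\eta).
\end{equation}
\begin{quote}
{\bf Theorem 2:} There is $c>0$ such that, for all sufficiently large $N$, every nested $N$-point DFT algorithm satisfies
\[
M\cdot A\ \ge\ c\left(\frac{\varphi(N)}{N}\right)^4N^2\log\lambda(N)\ =\ N^2(\log\lambda(N))^{1-o(1)} .
\]
For prime powers $N$ the bound is $\Omega(N^2\log N)$. For these sizes $M=O(N)$ implies $A=\Omega(N\log N)$.
\end{quote}
{\em Proof:} Lemma 2, Theorem 1 and (\ref{MA}) give
\[
M(3A+2N)\ge(\varphi(N)^2/N-2)^2\log\lambda(N)/4000 .
\]
By (\ref{phi}) the right side divided by $N^2$ tends to infinity. Using (\ref{MA}) again, $A/N\to\infty$, so $3A+2N\le5A$ for large $N$. For prime powers $\varphi(N)\ge N/2$ and $\lambda(N)\ge N/4$. \QED

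The proof shows in particular that no infinite family of sizes admits nested algorithms with $O(N)$ additions.

{\em Note:} For prime powers, the last implication of Theorem 2 remains true if all steps outside the multiplier layer are counted and may also multiply by members of a fixed finite set of algebraic numbers, such as $\I$ or $\sqrt2$. Pass $Z$ through $N$ extra multipliers equal to 1, and expand both networks in a rational basis of the number field. This gives an algorithm (\ref{EHD}) with $O(M+N)$ multiplications and $O(A+M+N)$ additions, to which Lemma 2 and Theorem 1 apply.

\subsection{DFT: close to the minimum number of multiplications}

\begin{quote}
{\bf Lemma 7:} There are $c_1,c_2>0$ such that, if $n$ is a power of two and (\ref{field}) holds with $t\le2n-2+\sigma$ for an integer $1\le\sigma\le c_1n$, then
\[
\log\Ht(D')\ge c_2\,\frac{n^2}{\sigma}\log\frac{n}{\sigma}.
\]
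\end{quote}
The proof is in appendix \ref{proofs}. It exploits the familiar shortage of evaluation points over a small field \cite{win77}, for many primes at once.
\begin{quote}
{\bf Theorem 3:} There are $c,c_0>0$ such that, for all sufficiently large $N=2^k$, every nested DFT algorithm with $M=\mu(N)+s$ multiplications, $0\le s\le c_0N$, has
\[
A\ge c\,\frac{N^2}{s+1}\log\frac{N}{s+1}.
\]
The least number of additions of a nested algorithm with exactly $\mu(N)$ multiplications is $\Theta(N^2\log N)$.
\end{quote}
{\em Proof:} Lemmas 3 and 7 with $\sigma=s+1$ give the stated lower bound for $A+2N$. If $c_0$ is small, the term $2N$ is less than half of that bound. The upper bound is shown in appendix \ref{alg}. \QED

Consequently, a nested algorithm for $N=2^k$ with $O(N\log N)$ additions must exceed $\mu(N)$ by $\Omega(N\log\log N/\log N)$ multiplications.

\section{Conclusion}

For nested algorithms the exchange of multiplications for additions is a necessity. For $N=2^k$ the minimum number of multiplications costs $\Theta(N^2\log N)$ additions, more than the defining formula of the DFT, and any linear number of multiplications costs $\Omega(N\log N)$ additions.

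Two questions remain open. First, (\ref{main1}) is not known to be tight, nor is (\ref{main2}) for growing $s$. Recursive polynomial transforms \cite{nuss} give nested algorithms with $M=O(N\log N)$ and $A=O(N\log N\log\log N)$, which leaves a factor $\log N\log\log N$ in (\ref{main1}). Second, the proofs use the linear dependence of (\ref{EHD}) on the multipliers. They do not cover several layers of unrestricted multiplications, such as occur in the Cooley--Tukey FFT and in those algorithms of \cite{stas} that compute the blocks by forward and inverse DFTs.

\appendix

\section{Proofs}
\label{proofs}

{\em Proof of Lemma 5.} For subspaces put $d(U,V)=\dim(U+V)-\dim(U\cap V)$. Let $\Gamma=\Gamma(P)$, and let $G$ act on both summands of $\Q^n\oplus\Q^n$. The action preserves $v$. Also $g\Gamma=\Gamma(gPg^{-1})$, so $d(\Gamma,g\Gamma)\le2\rho$.

{\em Step 1: an invariant subspace.} Define
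\[
\Phi(W)=v(W)+\frac{2\log q}{n}\sum_{g\in G}d(W,g\Gamma).
\]
The function $v$ is submodular: $v(U+V)+v(U\cap V)\le v(U)+v(V)$. Indeed, orthogonal projection along $U\cap V$ reduces this to the case $U\cap V=0$. There the sum of the two lattices has covolume at most the product of their covolumes, and it is contained in the lattice of $U+V$. The function $d(W,V)=2\dim(W+V)-\dim W-\dim V$ is submodular in $W$ as well. So $\Phi$ is submodular and $G$-invariant.

Only finitely many subspaces have $v$ below a given bound, hence $\Phi$ attains its minimum. By submodularity a sum of minimizers is a minimizer. Summing the translates of one of them gives a $G$-invariant minimizer $W$. With $d=d(W,\Gamma)$,
\begin{equation}
\label{min}
v(W)+2d\log q=\Phi(W)\le\Phi(\Gamma)\le w+4\rho\log q=\kappa\log q .
\end{equation}
Let $j=\dim(W\cap(0\oplus\Q^n))$. As $\Gamma$ is a graph, $j\le\dim W-\dim(W\cap\Gamma)\le d$. Some nonzero Pl\"ucker coordinate of $W$ has exactly $j$ indices in the second summand, so $v(W)\ge-d\log q$. Now (\ref{min}) gives $d\le\kappa$.

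{\em Step 2: the element $b$.} By invariance $W=\bigoplus W_i$, where $W_i$ is a $K_i$-subspace of $K_i\oplus K_i$. Call $i$ good if $W_i$ is the graph of multiplication by some $b_i\in K_i$. Otherwise $W_i=0$ or $W_i\supset0\oplus K_i$, and we put $b_i=0$. The fields of the first kind have total dimension at most $n-\dim(W\cap\Gamma)$, and those of the second kind at most $j$. Together they have dimension at most $d$. The vectors $x$ with $(x,Px)\in W$ form a subspace of codimension at most $d$, which $P-L_b$ maps into these fields. Hence $\rank(P-L_b)\le2d\le2\kappa$.

{\em Step 3: the excess.} The coefficients of $z-b_i$ generate the fractional ideal $\mathfrak{d}_{b_i}^{-1}$. By Gauss's lemma,
\[
f(z)=\prod_{i\ \rm good}\Big(\Nm\mathfrak{d}_{b_i}\prod_\sigma(z-\sigma b_i)\Big)
\]
is a primitive integer polynomial. Its degree is at least $n-d$.

Let the columns of $\binom{X}{Y}$ be a basis of $W\cap\Z^{2n}$, and let $r\le n$ be the rank of $Y-zX$ over $\Q(z)$. Splitting $W\otimes\C$ by the characters of $G$ shows that at a root of $f$ the rank drops by the multiplicity of that root. So $f$ divides all $r\times r$ minors of $Y-zX$. Choose $r$ independent rows of $Y-zX$, and complete them by rows of $X$ to a nonsingular square matrix. Its determinant $\Delta(z)$ is a nonzero multiple of $f$ in $\Z[z]$.

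For $|z|=q$ the functionals $y_u-zx_u$ have norm $\sqrt2\,q$, and the functionals $x_u$ have norm 1. Hadamard's inequality gives $|\Delta(z)|\le2^{v(W)}(\sqrt2\,q)^n$ on this circle. By Jensen's formula the mean of $\log|\Delta/f|$ over the circle is nonnegative, while the mean of $\log|f|$ is $\sum_i\exc(b_i)+\deg f\cdot\log q$. Therefore, by (\ref{min}),
\[
\sum_i\exc(b_i)\le v(W)+d\log q+n/2\le\kappa\log q+n .
\]
\QED

\medskip
{\em Proof of Lemma 6.} Put $k=\varphi(l)$. Let $T$ be the number of algebraic integers $\beta\in K$ whose conjugates all have modulus at most $2q$. Represent $\beta$ by an integer polynomial $\beta(z)$ in a primitive $l$-th root of unity, and put
\[
c(z)=\beta(z)\prod_{p\mid l}(1-z^{l/p})\ \bmod\ (z^l-1).
\]
The product vanishes exactly at the non-primitive $l$-th roots of unity, so $\beta\mapsto c$ is well defined and injective. By Parseval's identity the integer coefficients of $c$ satisfy
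\[
\sum|c_u|\le\sum c_u^2\le R=4q^2\,4^{\omega(l)},
\]
where $\omega(l)$ is the number of prime divisors of $l$. Thus $T\le(2l+1)^R$. Since $R\le l^{1/2+o(1)}$ and $k=l^{1-o(1)}$, we have $T\le2^k$ for large $l$.

Choose one embedding $\sigma$ from each of the $k/2$ conjugate pairs. Classify the elements $b$ by the ideal $\mathfrak{d}=\mathfrak{d}_b$ and the integers $e_\sigma=\lceil\log\max(1,|\sigma b|/q)\rceil$. Then
\[
\exc(b)\ge\log\Nm\mathfrak{d}+2\sum_\sigma(e_\sigma-1).
\]
An element of a given class lies in one of the $\Nm\mathfrak{d}$ cosets of $\mathcal{O}$ in $\mathfrak{d}^{-1}$. Each $\sigma b$ lies in one of $4^{e_\sigma+1}$ squares of side $q$. At most $T$ elements share a coset and all the squares. Consequently
\[
\sum_b2^{-3\exc(b)}\le T\sum_{\mathfrak{d}}(\Nm\mathfrak{d})^{-2}\Big(\sum_{e\ge0}4^{e+1}64^{1-e}\Big)^{k/2}\le2^k\Big(\frac{\pi^2}{6}\Big)^k17^k\le2^{7k},
\]
where the sum over ideals is bounded through its Euler product. \QED

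\medskip
{\em Proof of (\ref{phi}).} Assume $\eta\le1/2$, and put $\lambda=\lambda(N)$. We have $\ln(N/\varphi(N))\le\sum_{p\mid N}1/(p-1)$. For $y\ge3$ the primes $p\le y+1$ contribute at most $\ln\ln y+O(1)$. For the other primes $p-1$ is a divisor of $\lambda$ greater than $y$. They contribute at most
\[
y^{-\eta}\sum_{d\mid\lambda}d^{\eta-1}\le y^{-\eta}\prod_{p\mid\lambda}(1-p^{\eta-1})^{-1}\le y^{-\eta}\exp(C_\eta(\log\lambda)^\eta)
\]
for some $C_\eta\ge1$, because $\lambda$ has at most $\log\lambda$ prime divisors. Take $\ln y=C_\eta(\log\lambda)^\eta/\eta$. \QED

\medskip
{\em Proof of Lemma 3.} Move all products with $h_j\in\Q(\I)$ into $Z$. Let $d_j$ be the rows of $D$ and $e_j$ the columns of $E$, regarded as linear forms. For $x,y\in\Q^N$,
\begin{equation}
\label{form}
B(x,y):=y^TF_Nx\equiv\sum_jh_j\,d_j(x)\,e_j(y)\pmod{\Q(\I)} .
\end{equation}
The group $G=(\Z/N)^*$ acts on $\Q^N$ by multiplying indices, and on $\Q(\zeta)$ by automorphisms. We have $B(gx,y)=B(x,gy)=gB(x,y)$.

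For each $3\le m\le k$ there are two irreducible rational representations of conductor $2^m$, an even and an odd one. Each has dimension $2^{m-3}$ and occurs $k-m+1$ times in $\Q^N$. Let $X_0$ be the even component of conductor $N$. Let $X_1$ be the sum of all other components of conductor at least 8, and let $\ell$ be its length as a $\Q[G]$-module. By (\ref{musum}),
\[
2\dim X_1-\ell=\mu(N)-(2n-1).
\]
Different isotypic components are orthogonal for $B$. As $F_N$ is invertible, $B$ is nondegenerate on $X_0$ and on $X_1$. Its values on $X_1\times X_1$ lie in components of $\Q(\zeta)$ of conductor at least 8, so such a value belongs to $\Q(\I)$ only if it is zero.

{\em Step 1: products to be removed.} This is a substitution argument of the kind used in \cite{aw}. Choose disjoint index sets $P,Q$ such that the forms $d_j$, $j\in P$, are independent on $X_1$, the forms $e_j$, $j\in Q$, are independent on $X_1$, and $|P|+|Q|$ is as large as possible. Let $X',Y'\subset X_1$ be the common kernels of the two families. By maximality, for $j\notin P\cup Q$ the form $d_j$ vanishes on $X'$, and $e_j$ vanishes on $Y'$. Hence $B(X',Y')=0$.

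If $X'\ne0$, nondegeneracy gives an index $j$ with $d_j\ne0$ on $X'$, and necessarily $j\in Q$. Moving $j$ to $P$ gives another maximal pair, with kernels $X''\subset X'$ and $Y''\supset Y'$, each dimension changing by one. For $x\in X'\setminus X''$ and $y\in Y''\setminus Y'$ exactly one term in (\ref{form}) is nonzero, so $B(x,y)\ne0$. On the other hand $B(\Q[G]X'',Y'')=0$. Thus the move strictly shrinks the module generated by $X'$.

By moves in the opposite direction first reach $Y'=0$. From there $\dim X'=2\dim X_1-|P|-|Q|$ shrinking moves can be made, and their number is at most $\ell$. So at most $2n-1+s$ indices lie outside $P\cup Q$.

{\em Step 2: the remaining block.} Let $g$ be the class of 5, so that $g^n\equiv1+N/2\pmod N$. With $\delta_u$ denoting unit vectors, put
\[
x_*=\delta_1+\delta_{-1}-\delta_{1+N/2}-\delta_{-1+N/2}.
\]
Then $X_0=Kx_*$, and $B(ux_*,u'x_*)=uu'B(x_*,x_*)$ with $B(x_*,x_*)\ne0$. The vectors $g^ix_*$, $0\le i<n$, have disjoint supports of size four, which cover the odd indices. Complete each of them to an orthogonal $\pm1$ basis on its support, and add the unit vectors of even index. The added vectors span $X_0^\perp$, the sum of all the other components. The matrix $\tilde D$ of $D$ in the new basis has cost at most $A+2N$.

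The rows $P$ are independent on $X_0^\perp$. So there are $|P|$ added vectors for which the corresponding submatrix $R$ of $\tilde D$ is invertible. For $u\in K$ let $x(u)$ be $ux_*$ plus the combination of these vectors that makes $d_j(x(u))=0$ for $j\in P$. Likewise choose $y(u')\in u'x_*+X_1$, linear in $u'$, with $e_j(y(u'))=0$ for $j\in Q$.

For $a\in K$ choose, linearly in $a$, a $\Q$-linear map $\psi_a:\C\to\Q$ with $\psi_a(uB(x_*,x_*))=\Tr(au)$ that vanishes on all other isotypic components of $\Q(\zeta)$. Applying it to (\ref{form}) gives
\[
\Tr(auu')=\sum_{j\notin P\cup Q}\psi_a(h_j)\,d_j(x(u))\,e_j(y(u')).
\]
Writing $e_j(y(u'))=\Tr(\gamma_ju')$ yields (\ref{field}), with $D'_j(u)=d_j(x(u))$.

The matrix $D'$ is a Schur complement. Each of its minors, the empty one included, is up to sign a minor of $\tilde D$ divided by $\det R$. Multiplication by the integer $\den(\tilde D)\det R$ turns all of them into integers of modulus at most $\Ht(\tilde D)$. Hence $\Ht(D')\le\Ht(\tilde D)\le2^{A+2N}$. \QED

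\medskip
{\em Proof of Lemma 7.} The $\gamma_j$ span $K$, so $t\ge n$. Choose a two-dimensional subspace $U\subset K$ on which $n-2$ of the forms $\alpha_j$ vanish. Let $S$ be the set of indices $j$ with $\alpha_j\ne0$ on $U$, so that $|S|\le n+\sigma$. In this proof $D$ denotes the submatrix of $D'$ with rows $S$.

A nonzero element of $U$ is invertible. Therefore $D$ has rank $n$, and the $\gamma_j$, $j\in S$, span $K$. Their space $\mathcal{N}$ of linear relations has dimension at most $\sigma$. From $a(a'u)=a'(au)$ we get
\begin{equation}
\label{rel}
\big(\alpha_j(a)D_j(a'u)-\alpha_j(a')D_j(au)\big)_{j\in S}\in\mathcal{N}\qquad(a,a'\in U,\ u\in K).
\end{equation}

{\em Step 1: a local recurrence.} Take a prime $p\equiv\pm3\pmod8$ with $r=(p+1)\sigma\le n/4$, and extend scalars to $\Q_p$. The order of $p$ modulo $2n$ is $n/2$. Hence $K\otimes\Q_p=L\times L'$, with both fields unramified of degree $n/2$. The basis $1,g,\ldots,g^{n-1}$ spans $\mathcal{O}_L\times\mathcal{O}_{L'}$ over $\Z_p$.

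The projection $U\otimes\Q_p\to L$ is injective. Indeed, a nonzero $a$ in its kernel is not proportional to an element of $U$, so $\alpha_j(a)\ne0$ for all $j\in S$. With $0\ne a'\in U$, relation (\ref{rel}) would then embed $L$ in $\mathcal{N}\otimes\Q_p$, whose dimension is smaller.

Choose $a,a'\in U\otimes\Q_p$ whose projections form a $\Z_p$-basis of the intersection of the image with $\mathcal{O}_L$. These projections are independent modulo $p$. So they are units, and the residue of their quotient $\theta=a/a'\in\mathcal{O}_L$ is not in $\F_p$. Put $(\xi_j,\eta_j)=(\alpha_j(a),\alpha_j(a'))\ne(0,0)$. By (\ref{rel}), on a subspace of $L$ of codimension at most $\sigma$,
\[
\xi_jD_j(u)=\eta_jD_j(\theta u)\qquad\mbox{for all }j\in S .
\]
Impose this on $u,\theta u,\ldots,\theta^pu$. On a subspace of codimension at most $r$, the vector $(D_j(\theta^iu))_{0\le i\le p+1}$ is then a multiple of $(\xi_j^i\eta_j^{p+1-i})_{0\le i\le p+1}$, for every $j\in S$.

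{\em Step 2: divisibility by $p$.} Consider two forms of degree $p+1$:
\[
f(\xi,\eta)=\xi^p\eta-\xi\eta^p,\qquad f_1(\xi,\eta)=(\xi^2-2\eta^2)^{(p+1)/2}.
\]
On the projective line over $\F_p$ the first vanishes everywhere. The second vanishes nowhere, since 2 is not a square modulo $p$. Hence $\Lambda_j=f(\xi_j,\eta_j)/f_1(\xi_j,\eta_j)\in p\Z_p$, and on the subspace found above
\[
D_j(f(\theta,1)u)=\Lambda_jD_j(f_1(\theta,1)u).
\]
Moreover $f(\theta,1)$ is a unit, so $\beta=f_1(\theta,1)/f(\theta,1)\in\mathcal{O}_L$. In the $p$-adic maximum norm it follows that
\begin{equation}
\label{shrink}
\|Du\|\le p^{-1}\|D(\beta u)\|
\end{equation}
on a subspace of $L$ of codimension at most $r$.

Let $e_1\le\cdots\le e_n$ be the exponents of $p$ in the Smith form of $D$ over $\Z_p$. Equivalently, $p^{-e_i}$ is the least operator norm of $D$ on a subspace of codimension less than $i$. Let $e'_1\le\cdots\le e'_{n/2}$ be the exponents for the restriction to $L$. The norm description gives $e_i\le e'_i\le e_{i+n/2}$, and together with (\ref{shrink}) it gives $e'_{i+r}\ge e'_i+1$. Thus $e_{i+3n/4}-e_i\ge\lfloor n/(4r)\rfloor$ for $i\le n/4$, and
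\begin{equation}
\label{local}
\sum_i|e_i|\ge\frac{n^2}{32(p+1)\sigma}.
\end{equation}

{\em Step 3: summing over primes.} Fix a nonzero $n\times n$ minor $\Delta$ of $D$. The exponent of $p$ in $\Delta$ is at least $\sum e_i$, and that in $\den(D)$ is $\sum_{e_i<0}|e_i|$. So the nonzero integer $\den(D)^2\Delta$ is divisible by $p^{\sum|e_i|}$. Its modulus is at most $\Ht(D)^2$. By (\ref{local}),
\[
2\log\Ht(D')\ge\frac{n^2}{32\sigma}\sum_{\substack{p\equiv\pm3\ ({\rm mod}\ 8)\\ p+1\le n/(4\sigma)}}\frac{\log p}{p+1}.
\]
By Mertens' theorem for arithmetic progressions the sum is $\frac12\log(n/\sigma)+O(1)$. This proves the lemma if $c_1$ is small enough. \QED

\section{An algorithm attaining the bound}
\label{alg}

The construction is the classical one \cite{win79}, \cite{hb}; only its additions have to be counted. Let $N=2^k$. In $y^TF_Nx$ group the terms by the indices $u=2^au'$, $v=2^bv'$ with $u',v'$ odd, and put $m=k-a-b$. Terms with $m\le2$ or with a zero index have coefficients $\pm1,\pm\I$, and they form $Z$. Each $m\ge3$ arises from $k-m+1$ pairs $(a,b)$.

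Put $n_m=2^{m-3}$. Every odd residue modulo $2^m$ is $\pm5^i$, and $5^{n_m}\equiv1+2^{m-1}$. So $\cos(2\pi5^i/2^m)$ changes sign when $i$ grows by $n_m$, and the cosine part of a group equals
\[
\sum_{0\le i,l<n_m}X_iY_l\cos(2\pi5^{i+l}/2^m),
\]
where $X_i$ and $Y_l$ are signed sums over disjoint sets of coordinates of $x$ and $y$. The sine part has the same form, with other signs. Each part is a linear functional of the polynomial product $X(z)Y(z)$, of degree at most $2n_m-2$. By interpolation it equals $\sum_{j=0}^{2n_m-2}h_jX(j)Y(j)$ for suitable real or imaginary $h_j$. By (\ref{musum}) the total number of multiplications is $\mu(N)$.

Horner's rule finds all values $X(j)$ by $O(n_m^2)$ additions and multiplications by integers below $N$, at cost $O(n_m^2\log N)$. The output stage forms the sums $\sum_jj^lh_jX(j)$, $l<n_m$, at the same cost. The signed sums and the final accumulation cost $O(N)$ per group. Altogether
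\[
A=O\Big(\sum_{m=3}^{k}(k-m+1)(N+4^m\log N)\Big)=O(N^2\log N).
\]
No divisions are used, and direct evaluation of $Z$ would add only $O(N^2)$ additions.

\end{document}
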